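# TRUNCATE, BUT DO NOT SQUARE: A SHORT CONVERGENCE PROOF FOR FEDERATED LOW-RANK ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TFLoRA merges federated low-rank adapters by averaging their products and truncating the average by SVD. The paper *Truncate Without Fear* [TF] gives it an $O(1/\sqrt T)$ stationarity rate, for one local step under bounded iterates and for $K$ local steps under quadratic growth. In this paper, we give a short proof of both results. A loss with bounded gradient is Lipschitz, and we use this twice. It makes the cost of truncation and client drift linear, so no error term is squared. Together with quadratic growth, it also bounds the iterates in one line, so no induction over rounds is needed. The one-step bound loses its $T^{-3/2}$ term, and the multi-step bound loses its step-size restriction. We also show that the multi-step rate printed in [TF] is too small by a factor of two, and that the corrected leading constant is sharp.

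## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2021) trains a correction $W=BA^\top$ to a frozen layer, with modules $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{n\times r}$. In federated learning, the average of $C$ client products can have rank $rC$. FlexLoRA (Bai et al., 2024) and TFLoRA [TF] return to rank $r$ by a truncated SVD. A convergence proof must show that this does not undo the progress of the clients.

The closest work is [TF] itself, and we know of no other proof of its theorems. It bounds the truncation error by comparison with a centralized LoRA step, an idea that we keep. It then inserts the whole perturbed update into the smoothness inequality, treats local steps through Hessians in the modules, and bounds the iterates by a bootstrap. Related analyses prove different statements. Chen et al. (2025) assume bounded modules at every local step and a step size bounded away from zero. Jeon et al. (2026) assume bounded modules and a Lipschitz loss, for a method in which clients keep their own modules.

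Our ingredients have precedents. Truncation is charged linearly in dynamical low-rank training (Schotthöfer & Laiu, 2024), where its size is a prescribed tolerance. The outer product of the stacked factors is a standard lifting (Tu et al., 2016), applied to LoRA by Mu & Klabjan (2025). The expansion of a balanced LoRA step also appears in Castin et al. (2026). Our bound on the iterates is a variant of the known conflict between bounded gradients and strong convexity (Nguyen et al., 2018). Our contributions are as follows.

1) We prove a one-round inequality from which [TF, Theorem 2.7] follows with smaller constants.

2) We derive [TF, Theorem 2.10] from the same inequality and one matrix recursion, without Hessians, a bootstrap, or an upper bound on the step size.

3) We correct a factor of two in the latter theorem and show by example that the correction is necessary.

The two theorems are proved in full in Appendices B and C. Appendices A and D concern only the constants printed in [TF].

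## 2 PROPOSED APPROACH

We work in the setting analyzed in [TF]: exact client gradients, server step size one, and balanced redistribution. The global loss $\mathcal L$ and the client losses $\mathcal L^c$ satisfy $\nabla\mathcal L=\frac1C\sum_c\nabla\mathcal L^c$. Throughout, $\|\cdot\|$ is the Frobenius norm.

**The Algorithm.** Round $t$ starts from $W_t=B_tA_t^\top$.

1. Each client starts at $(B_t,A_t)$ and performs $K$ steps
$$(B,A)\leftarrow\big(B-\eta\nabla\mathcal L^c(BA^\top)A,\;\;A-\eta\nabla\mathcal L^c(BA^\top)^\top B\big).$$
2. The server averages the resulting products to obtain $\bar W_t$.
3. It computes a rank-$r$ truncated SVD $W_{t+1}=U\Sigma V^\top$ of $\bar W_t$ and sets $B_{t+1}=U\Sigma^{1/2}$, $A_{t+1}=V\Sigma^{1/2}$.

The last step gives
$$\|B_tB_t^\top\|=\|A_tA_t^\top\|=\|W_t\|.\tag{1}$$
As in the proofs of [TF], we take (1) to hold at $t=0$ too. Section 3 removes this convention. With $F_t=\nabla\mathcal L(W_t)$, the quantity to be bounded is
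$$g_t=\Big\|\frac{\partial\mathcal L}{\partial B_t}\Big\|^2+\Big\|\frac{\partial\mathcal L}{\partial A_t}\Big\|^2=\|F_tA_t\|^2+\|F_t^\top B_t\|^2.$$

**Two Reference Points.** Put $h=\eta K$ and define
$$
\begin{aligned}
X_t&=W_t-h\,(F_tA_tA_t^\top+B_tB_t^\top F_t),\\
Y_t&=(B_t-hF_tA_t)(A_t-hF_t^\top B_t)^\top=X_t+h^2F_tW_t^\top F_t.
\end{aligned}\tag{2}
$$
The point $X_t$ is affine in the gradient, so its loss is easy to estimate. The nearby point $Y_t$ has rank at most $r$, so it controls the truncation. We use smoothness from $W_t$ to $X_t$, and Lipschitz continuity from $X_t$ to $W_{t+1}$.

**Standard Facts.** We use three classical results.

- A rank-$r$ truncated SVD of a matrix is a nearest matrix of rank at most $r$ in Frobenius norm (Eckart & Young, 1936).
- If $\nabla f$ is $L$-Lipschitz, then $f(X)\le f(W)+\langle\nabla f(W),X-W\rangle+\frac L2\|X-W\|^2$.
- If $\|\nabla f\|\le G$ everywhere, then $f$ is $G$-Lipschitz.

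### 2.1 SHOWCASING THE RATE ON A SCALAR PROBLEM

A scalar example shows what bound can be expected. Let $\ell_G$ be the Huber loss, equal to $W^2/2$ for $|W|\le G$ and to $G|W|-G^2/2$ otherwise.

**Proposition 2.1.** *Let $m=n=r=C=K=1$, $\mathcal L=\ell_1$, $B_0=A_0=1$, and $\eta=\eta_0/(2\sqrt T)$ with $0<\eta_0\le1$. Then $0<W_t\le1$ for all $t$, and*
$$\frac1T\sum_{t=0}^{T-1}g_t\ge\frac{1-(1+\eta_0\sqrt T)^{-2}}{\eta_0\sqrt T}.$$

### 2.2 CONVERGENCE ANALYSIS

The assumptions are those of [TF]. We keep its numbering of assumptions and theorems.

**Assumption 2.2.** (Smoothness) $\nabla\mathcal L$ and every $\nabla\mathcal L^c$ are $L$-Lipschitz.

**Assumption 2.3.** (Bounded Gradient) $\|\nabla\mathcal L(W)\|\le G$ for all $W$.

**Assumption 2.4.** (Bounded Client Deviation) $\|\nabla\mathcal L^c(W)-\nabla\mathcal L(W)\|\le\sigma$ for all $c$ and $W$.

**Assumption 2.5.** (Bounded Iterate) $\|W_t\|^2\le D$ for all $t$.

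Both theorems follow by summing one inequality.

**Lemma 2.6.** *Under Assumptions 2.2 and 2.3, suppose that $\|W_t\|\le w$ and that $\bar W_t$ is within distance $\delta$ of at least one of $X_t$ and $Y_t$. Then*
$$\mathcal L(W_{t+1})+hg_t\le\mathcal L(W_t)+h^2G^2(Gw+2Lw^2)+2G\delta.$$

**Theorem 2.7.** *Under Assumptions 2.2–2.5, with $K=1$ and $\eta=T^{-1/2}$,*
$$\frac1T\sum_{t=0}^{T-1}g_t\le\frac{\mathcal L(W_0)-\mathcal L(W_T)+G(G^2+2\sigma^2)\sqrt D+2LG^2D}{\sqrt T}.$$

The bound of [TF], which treats the loss as nonnegative, is $\mathcal M_1T^{-1/2}+\mathcal M_2T^{-3/2}$ with $\mathcal M_2\ge0$ and
$$\mathcal M_1=\mathcal L(W_0)+G(G^2+4G\sigma+2\sigma^2)\sqrt D+4LG^2D.$$
Our numerator is then at most $\mathcal M_1$, so that bound follows.

For several local steps, Assumption 2.5 is replaced by two conditions.

**Assumption 2.8.** (Bounded Minima) The set $\mathcal S$ of minimizers of $\mathcal L$ is nonempty, and its elements have norm at most $\|\mathcal S\|$.

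**Assumption 2.9.** (Quadratic Growth) For some $\mu>0$, the iterates satisfy $\mathcal L(W_t)\ge\mu\operatorname{dist}(W_t,\mathcal S)^2$.

As in [TF], growth is stated at the iterates. Requiring it at every matrix would contradict Assumptions 2.3 and 2.8. Write
$$\bar G=G+\sigma,\qquad\varphi(s)=e^s-1-s,\qquad R=\|\mathcal S\|+\frac G\mu+\sqrt{\frac{\mathcal L(W_0)}{\mu}}.$$

**Theorem 2.10.** *Under Assumptions 2.2–2.4, 2.8 and 2.9, let $K,T\ge1$ and $\eta=\frac{\eta_0}{2\bar GK\sqrt T}$, with any $\eta_0>0$. Set*
$$M=\frac2\mu\Big(\mathcal L(W_0)+3\varphi(\eta_0)(GR+LR^2)\Big).$$
*Then $\operatorname{dist}(W_t,\mathcal S)^2\le M/2$ for $0\le t\le T$, and*
$$\frac1T\sum_{t=0}^{T-1}g_t\le\frac{\mu\bar GM}{\eta_0\sqrt T}.$$

For bounded $\eta_0$ we have $M=\frac2\mu(\mathcal L(W_0)+O(\eta_0^2))$, where [TF] states $O(\eta_0)$. Appendix D also recovers the explicit value of $M$ derived there.

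The rate printed in [TF] has $2\eta_0\sqrt T$ in the denominator, and that version is false. The example of Proposition 2.1 satisfies all the assumptions with $L=G=1$, $\sigma=0$, $\mathcal S=\{0\}$ and $\mu=\mathcal L(W_0)=\frac12$. The printed bound becomes $(\frac12+O(\eta_0))/(\eta_0\sqrt T)$, which the proposition contradicts for small fixed $\eta_0$ and large $T$. Our bound becomes $(1+O(\eta_0^2))/(\eta_0\sqrt T)$, so its leading constant is sharp.

## 3 COMPARISON AND SCOPE

**What Is Simplified.** The two arguments differ in three places.

| Step | [TF] | This paper |
|---|---|---|
| Descent | Squares all error terms, producing powers of the module norms up to eight | Charges the errors linearly |
| Local steps | Uses a Hessian chain rule, a bound on the local modules, and a drift estimate for each module | Uses one recursion whose errors telescope |
| Boundedness | Uses induction over rounds, with coupled conditions on $M$ and $\eta_0$ | Solves $\mu d^2\le\mathcal L(W_0)+Gd$ |

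**Unbalanced Initialization.** The proofs use (1) only to bound its three norms by a common number $w$. For arbitrary $B_0,A_0$, both theorems therefore hold once $\sqrt D$ and $R$ are enlarged to be at least $\|B_0B_0^\top\|$ and $\|A_0A_0^\top\|$.

**Several Layers.** Arrange the layers as a block-diagonal matrix. Layerwise truncation gives a nearest point among block-diagonal matrices whose blocks have rank at most $r$. Since $Y_t$ is such a matrix, the proofs apply unchanged.

## 4 CONCLUSION

A round of TFLoRA ends within $O(h^2)$ of a preconditioned gradient step. A Lipschitz loss changes by only $O(h^2)$ over that distance, and summing over rounds gives both convergence theorems. Like the original analysis, ours does not treat stochastic gradients or adaptive server optimizers.

## REFERENCES

[TF] *Truncate Without Fear: Module Aggregation and Redistribution in Federated Low-Rank Adaptation.*

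J. Bai, D. Chen, B. Qian, L. Yao, Y. Li. Federated fine-tuning of large language models under heterogeneous tasks and client resources. NeurIPS, 2024.

V. Castin, K. Nadjahi, P. Ablin, G. Peyré. Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.

X. Chen et al. Convergence analysis of aggregation-broadcast in LoRA-enabled distributed fine-tuning. arXiv:2508.01348, 2025.

C. Eckart, G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1:211–218, 1936.

E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

J. Jeon et al. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381, 2026.

S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. arXiv:2512.18248, 2025.

L. M. Nguyen et al. SGD and Hogwild! Convergence without the bounded gradients assumption. arXiv:1802.03801, 2018.

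S. Schotthöfer, M. P. Laiu. Federated dynamical low-rank training with global loss convergence guarantees. arXiv:2406.17887, 2024.

S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

## A PROOF OF PROPOSITION 2.1

If $0<W_t\le1$, then $g_t=2W_t^3$ and $W_{t+1}=W_t(1-\eta W_t)^2$. Since $\eta\le\frac12$, the iterates decrease and stay in $(0,1]$. The inequalities $(1-y)^2\ge1-2y$ and $(1-y)^{-2}\ge1+2y$, valid for $0\le y<1$, give
$$W_t^2-W_{t+1}^2\le2W_t(W_t-W_{t+1})\le2\eta g_t,\qquad\frac1{W_{t+1}}\ge\frac1{W_t}+2\eta.$$
Summing both yields $2\eta\sum_{t<T}g_t\ge1-W_T^2\ge1-(1+2\eta T)^{-2}$. Divide by $2\eta T=\eta_0\sqrt T$. □

## B CONVERGENCE PROOF

*Proof of Lemma 2.6.* By (1) and (2), $\langle F_t,X_t-W_t\rangle=-hg_t$ and $\|X_t-W_t\|\le2hGw$. Smoothness gives
$$\mathcal L(X_t)\le\mathcal L(W_t)-hg_t+2Lh^2G^2w^2.$$
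Since $Y_t$ has rank at most $r$, the Eckart–Young theorem gives $\|W_{t+1}-\bar W_t\|\le\|Y_t-\bar W_t\|$. Hence
$$\|W_{t+1}-X_t\|\le\|Y_t-\bar W_t\|+\|\bar W_t-X_t\|\le2\delta+\|Y_t-X_t\|\le2\delta+h^2G^2w.$$
Conclude with $\mathcal L(W_{t+1})\le\mathcal L(X_t)+G\|W_{t+1}-X_t\|$. □

### B.1 PROOF OF THEOREM 2.7

Here $h=\eta$. Let $E^c=\nabla\mathcal L^c(W_t)-F_t$. The product returned by client $c$ is the expression for $Y_t$ in (2), with $F_t+E^c$ in place of $F_t$. Since $\sum_cE^c=0$, the terms linear in $E^c$ cancel in the average, leaving
$$\bar W_t-Y_t=\frac{\eta^2}C\sum_cE^cW_t^\top E^c.$$
Lemma 2.6 thus applies with $w=\sqrt D$ and $\delta=\eta^2\sigma^2\sqrt D$. Sum it over $t<T$, use $\eta^2T=1$, and divide by $\eta T=\sqrt T$. □

## C CONVERGENCE FOR MULTIPLE LOCAL STEPS

**Lemma C.1.** *Under Assumptions 2.2–2.4, let $\|W_t\|\le w$, $\theta=2h\bar G$ and $\rho=w+Lw^2/\bar G$. Then $\|\bar W_t-X_t\|\le\varphi(\theta)\rho$.*

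*Proof.* Fix a client $c$. Let $B_{t,k},A_{t,k}$ be its modules after $k$ local steps, and let $P_k=\nabla\mathcal L^c(B_{t,k}A_{t,k}^\top)$. Set
$$N_k=\begin{pmatrix}B_{t,k}\\A_{t,k}\end{pmatrix}\begin{pmatrix}B_{t,k}\\A_{t,k}\end{pmatrix}^{\!\top},\qquad H_k=\eta\begin{pmatrix}0&P_k\\P_k^\top&0\end{pmatrix}.$$
A local step multiplies the stacked modules by $I-H_k$, so
$$N_{k+1}-N_k=-H_kN_k-N_kH_k+H_kN_kH_k.\tag{3}$$

Let $|\cdot|$ be the largest Frobenius norm among the four blocks of a matrix. If $H$ has zero diagonal blocks, then $|HN|$ and $|NH|$ are at most $|H||N|$. Put $x=\eta\bar G$ and $v_k=(1+x)^{2k}-1$, so that
$$v_{k+1}-v_k=(2x+x^2)(1+v_k).$$
We have $|H_k|\le x$, and $|N_0|\le w$ by (1). Equation (3) gives $|N_{k+1}-N_k|\le(2x+x^2)|N_k|$, so by induction
$$|N_k-N_0|\le v_kw,\qquad|N_k|\le(1+v_k)w.$$

The client's product is the upper right block of $N_k$. Smoothness therefore gives $|H_k-H_0|\le\eta Lv_kw$, and
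$$|H_kN_k-H_0N_0|\le|H_k||N_k-N_0|+|H_k-H_0||N_0|\le xv_k\rho.$$
The same bound holds for the transpose $N_kH_k-N_0H_0$. Since $w\le\rho$, the increment (3) differs from $-(H_0N_0+N_0H_0)$ by at most
$$\big(2xv_k+x^2(1+v_k)\big)\rho=(v_{k+1}-v_k-2x)\rho.$$
Sum over $k<K$. As $2Kx=\theta$ and $v_K\le e^\theta-1$,
$$\big|N_K-N_0+K(H_0N_0+N_0H_0)\big|\le(v_K-\theta)\rho\le\varphi(\theta)\rho.$$
The upper right block of the matrix on the left is
$$B_{t,K}A_{t,K}^\top-W_t+h\,(P_0A_tA_t^\top+B_tB_t^\top P_0).$$
Its average over the clients is $\bar W_t-X_t$, because the matrices $P_0=\nabla\mathcal L^c(W_t)$ average to $F_t$. □

### C.1 PROOF OF THEOREM 2.10

Let $d_t=\operatorname{dist}(W_t,\mathcal S)$. Quadratic growth and Lipschitz continuity give
$$\mu d_t^2\le\mathcal L(W_t)\le\min\mathcal L+Gd_t\le\mathcal L(W_0)+Gd_t.$$
Thus $d_t\le G/\mu+\sqrt{\mathcal L(W_0)/\mu}$, and $\|W_t\|\le R$ for every $t$.

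We have $\theta=\eta_0/\sqrt T$ and $hG\le\theta/2$. Whenever $\|W_t\|\le w$, Lemmas 2.6 and C.1 give
$$\mathcal L(W_{t+1})+hg_t\le\mathcal L(W_t)+\tfrac{\theta^2}4(Gw+2Lw^2)+2\varphi(\theta)(Gw+Lw^2).\tag{4}$$
The series $\varphi(s)=\sum_{j\ge2}s^j/j!$ shows that $\theta^2/2\le\varphi(\theta)\le\varphi(\eta_0)/T$. With $w=R$, the last two terms of (4) therefore total at most $3\varphi(\eta_0)(GR+LR^2)/T$. Summing over rounds and using quadratic growth, we obtain
$$\mu d_t^2+h\sum_{s<t}g_s\le\mathcal L(W_t)+h\sum_{s<t}g_s\le\frac{\mu M}2\qquad(0\le t\le T).\tag{5}$$
This gives $d_t^2\le M/2$. For the rate, take $t=T$ and divide by $hT=\eta_0\sqrt T/(2\bar G)$. □

## D DISCUSSIONS ON THE EXPLICIT CONSTANT

Equation (2) of [TF] specifies its constant as
$$M^\circ=\frac2\mu\big(\mathcal L(W_0)+\eta_0'\Gamma\big),\qquad\Gamma=\tfrac{91}{16}L+\tfrac54G+3LG^2+\frac{480L^3\|\mathcal S\|}{G^2},$$
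where the parameter $\eta_0'$ satisfies $\eta_0^2(\|\mathcal S\|+M^\circ)^2\le\eta_0'$. That appendix uses $G$ for client gradients too. We need only $\Gamma\ge\frac54G+2L$, which also holds if $G$ is read as $\bar G$ in the definition of $\Gamma$.

The derivation in [TF] uses two further conditions. It imposes $\eta\le1/(2\bar GK)$, that is, $\theta\le1$. It also replaces $1/M^\circ$ by $1$, which presumes $M^\circ\ge1$.

**Recovering $M^\circ$.** Under these conditions, Theorem 2.10 holds with $M^\circ$ in place of $M$. Put $w=\|\mathcal S\|+\sqrt{M^\circ/2}$. Since $M^\circ\ge1$, both $w^2$ and $\sqrt2\,w$ are at most $(\|\mathcal S\|+M^\circ)^2$. Since $\theta\le1$, we have $\varphi(\theta)\le(e-2)\theta^2\le\frac34\theta^2$. The last two terms of (4) then total at most
$$\frac{\eta_0^2}T\Big(\frac74Gw+2Lw^2\Big)\le\frac{\eta_0'}T\Big(\frac7{4\sqrt2}G+2L\Big)\le\frac{\eta_0'\Gamma}T.$$
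If $\|W_s\|\le w$ for all $s<t$, summing (4) gives (5) at time $t$ with $M^\circ$. This implies $\|W_t\|\le w$. Induction from $t=0$ proves the claim.

This variant needs Assumptions 2.2–2.4 only on the ball $\|W\|\le3w$. Indeed, the local products have norm at most $ew$, truncation does not increase the norm, and $\|X_t\|\le2w$. It therefore also covers losses that grow quadratically everywhere, with $G$ bounding the gradient on that ball.

**The Two Conditions Cannot Both Be Dropped from This Formula.** Take the scalar problem with $\mathcal L=\ell_{4\lambda}$, $B_0=A_0=\sqrt\lambda$, $C=K=T=1$ and $\eta_0=24$. Then $\eta=3/\lambda$ and $W_1=4\lambda$. The assumptions hold with $L=1$, $G=4\lambda$, $\sigma=0$, $\mu=\frac12$ and $\mathcal S=\{0\}$.

Choosing $\eta_0'=\lambda^3$ gives $M^\circ=2\lambda^2+O(\lambda^3)$. For small $\lambda$, the constraint on $\eta_0'$ holds, as does the restriction $\eta_0\le\sqrt\mu\,\bar G/(18L(\|\mathcal S\|+M^\circ))$ of [TF]. Yet $d_1^2=16\lambda^2>M^\circ$. The constant $M$ of our Theorem 2.10 requires neither condition.
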